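\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bmed}{\mathbf{m}}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\newtheorem{assump}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\Large \bf A short martingale proof for permutation tests on median survival times in factorial designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Contrasts of median survival times can be tested in general factorial designs with a studentized permutation test. Ditzhaus, Dobler and Pauly proved its asymptotic validity by means of permutation empirical processes, a uniform functional delta-method and an oscillation bound for the pooled Kaplan--Meier estimator. We give a short proof that needs none of these tools. Given the data, a permuted sample follows Aalen's multiplicative intensity model exactly, with the pooled Nelson--Aalen estimator as its cumulative hazard. One limit theorem for this model therefore covers both the test statistic and its permutation version. No assumption is added, and the permutation distribution is shown to converge almost surely and not only in probability.
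\end{abstract}

\section{Introduction}\label{sec:intro}

Median survival times keep their meaning when hazards are not proportional, and tests for comparing them across groups have long been available \citep{bc1982}. For studies with several crossed or nested factors, \citet{ddp2020} proposed a Wald-type statistic in the Kaplan--Meier medians and calibrated it by permutation. Their main result (Theorem~2 there) states that the permutation distribution approaches the null distribution of the statistic. This holds under the hypothesis and under every alternative, although survival and censoring distributions may differ between the groups.

The original proof has several layers. It uses a functional central limit theorem for the pooled Kaplan--Meier estimator \citep{dp2018}, a second one for the permuted estimators, and the uniform Hadamard differentiability of the inverse map \citep{dfp2021}. To apply the latter, an oscillation bound of \citet{cheng1984} and an inequality of \citet{fr1981} are adapted to pooled samples, and the probability space is changed. General theories for permutation statistics offer other routes, but they require comparable input. The conditional delta-method of \citet{md2024} also works with empirical processes and differentiable functionals. The coupling and contiguity method of \citet{cr2013} takes as hypotheses that the estimator is asymptotically linear, and its variance estimator consistent, under the mixture of the group distributions. For censored medians these hypotheses need proofs of their own.

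The purpose of this paper is to prove the theorem directly. The starting point is that the original and the permuted sample are instances of the same model, the multiplicative intensity model of \citet{aalen1978}. The cumulative hazards are the true ones in the first case and the pooled Nelson--Aalen estimator in the second. In both cases a contrast of the centred group-wise Nelson--Aalen estimators is, up to a negligible truncation, a martingale. Its sum of squared jumps consists of the very sums that enter the studentization. Hence one argument gives the limits of the medians and of the variance estimators for both samples. The only fine property needed of the pooled data is a law of large numbers for the number of events in short intervals.

The individual ideas have predecessors. Martingales obtained by revealing permuted group labels in the order of time are due to \citet{neuhaus1993}, who studied two-sample rank tests. \citet{djp2020} used them for weighted Nelson--Aalen integrals in factorial designs, which is the work closest to ours in method; see also \citet{ls2021} for the logrank test. \citet{akritas1986} treated the bootstrapped Kaplan--Meier estimator by conditional martingales. Our passage from survival curves to quantiles is the monotonicity argument of \citet{ghosh1971}; see \citet{dg1992} for another elementary treatment of censored quantiles. What we add is the common limit theorem for studentized medians and its verification for the permuted sample.

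Section~\ref{sec:setup} fixes the model. Section~\ref{sec:wald} states the common limit theorem and its consequence for the Wald-type statistic, and Section~\ref{sec:perm} turns to the permutation test. Section~\ref{sec:discuss} compares the two proofs. The appendix contains the complete arguments.

\section{The factorial survival model}\label{sec:setup}

We keep the model and the notation of \citet{ddp2020}. The cells of the design are numbered $i=1,\dots,k$. Consider mutually independent, nonnegative survival and censoring times
\[
T_{ij}\sim S_i,\qquad C_{ij}\sim G_i,\qquad j=1,\dots,n_i .
\]
The survival function $S_i$ has a density $f_i$, whereas $G_i(t)=P(C_{ij}>t)$ may have jumps. The data $\mathbf X$ consist of the $n=n_1+\dots+n_k$ pairs $X_{ij}=\min(T_{ij},C_{ij})$, $\delta_{ij}=1\{X_{ij}=T_{ij}\}$. Almost surely, the uncensored times are positive and distinct. For almost sure limit statements, each sample is the initial segment of an infinite sequence.

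For a survival function $F$ write $F^{-1}(p)=\inf\{t:F(t)\le p\}$. Let $m_i=S_i^{-1}(1/2)$ and $\bmed=(m_1,\dots,m_k)'$. Hypotheses of no main or interaction effect have the form $\mathbf H\bmed=\mathbf 0$, where $\mathbf H\neq\mathbf 0$ has row sums zero. With the orthogonal projection $\bT=\mathbf H'(\mathbf H\mathbf H')^+\mathbf H$, where $^+$ is the Moore--Penrose inverse, the testing problem reads
\[
\mathcal H_0(\bT):\bT\bmed=\mathbf 0\qquad\text{against}\qquad \mathcal H_1(\bT):\bT\bmed\neq\mathbf 0 .
\]
Put $r=\operatorname{rank}(\bT)$ and note that $\bT\mathbf 1=\mathbf 0$ for $\mathbf 1=(1,\dots,1)'$.

Let $N_i(t)=\sum_j\delta_{ij}1\{X_{ij}\le t\}$ and $Y_i(t)=\sum_j1\{X_{ij}\ge t\}$. The Nelson--Aalen, Kaplan--Meier and median estimators are
\[
\widehat A_i(t)=\int_0^t\frac{\mathrm dN_i}{Y_i},\qquad
\widehat S_i(t)=\prod_{s\le t}\bigl(1-\Delta\widehat A_i(s)\bigr),\qquad
\widehat m_i=\widehat S_i^{-1}(1/2).
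\]
Here $\Delta$ denotes a jump and $\int_s^t$ an integral over $(s,t]$.

\section{The Wald-type statistic}\label{sec:wald}

Fix $\gamma\in(0,1)$ and let $z>0$ be the $(1-\gamma/2)$-quantile of $\mathcal N(0,1)$. Define
\[
\widehat V_i=n_i\int_0^{\widehat m_i}\frac{\mathrm dN_i}{Y_i^2},\qquad
l_i=0\vee\frac{1-z(\widehat V_i/n_i)^{1/2}}2,\qquad
u_i=1\wedge\frac{1+z(\widehat V_i/n_i)^{1/2}}2 .
\]
Throughout, $\widehat\sigma_i$ is either of the two interval-based estimators
\begin{equation}\label{eq:sigma}
\widehat\sigma_{i,\text{two-sided}}=\frac{\sqrt{n_i}}{2z}\bigl(\widehat S_i^{-1}(l_i)-\widehat S_i^{-1}(u_i)\bigr),\qquad
\widehat\sigma_{i,\text{one-sided}}=\frac{\sqrt{n_i}}{z}\bigl(\widehat m_i-\widehat S_i^{-1}(u_i)\bigr),
\end{equation}
which go back to \citet{ms1984} and \citet{chak1988}. With $\widehat\bmed=(\widehat m_1,\dots,\widehat m_k)'$, the test statistic is
\[
W_n(\bT)=n(\bT\widehat\bmed)'(\bT\widehat\bS\bT)^+\bT\widehat\bmed,\qquad
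\widehat\bS=\operatorname{diag}\Bigl(\frac n{n_1}\widehat\sigma_1^2,\dots,\frac n{n_k}\widehat\sigma_k^2\Bigr).
\]
We will see that all quantiles involved exist with probability tending to one. Any convention may be used when they do not, in particular the adjustment of $\gamma$ proposed by \citet{ddp2020}.

The next proposition is the core of the paper. It does not assume independent observations, so that it can be applied to permuted samples. In it, $n$ may run through a subsequence.

\begin{prop}\label{prop:main}
For each $n$, let $(X_{ij},\delta_{ij})$ be any $n$ random pairs in groups of sizes $n_1,\dots,n_k$ whose uncensored times are almost surely positive and distinct. For each $i$, let $A_{ni}:[0,\tau_i]\to[0,\infty)$ be deterministic, nondecreasing and right-continuous with $A_{ni}(0)=0$, and let $c_{ni}$ be numbers with $c_{ni}\to c_i\in(0,\tau_i)$. Suppose the following.
\begin{itemize}
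\item[\textnormal{(i)}] Each $N_i-\int_0^\cdot Y_i\dd A_{ni}$ is a martingale on $[0,\tau_i]$ with respect to one right-continuous filtration, to which all $Y_i$ are adapted.
\item[\textnormal{(ii)}] For all $t\in[0,\tau_i]$, $Y_i(t)/n\pto y_i(t)>0$ and $A_{ni}(t)\to A_i(t)<\infty$, where $y_i$ is deterministic and $A_i$ is continuous.
\item[\textnormal{(iii)}] There are $\lambda_i>0$ with $\sqrt n\,\bigl(A_{ni}(c_{ni}+x/\sqrt n)-\log2\bigr)\to\lambda_ix$ for all $x\in\R$.
\item[\textnormal{(iv)}] Either all $A_{ni}$ are continuous, or $(\tau_i,A_{ni},c_{ni})$ does not depend on $i$.
\end{itemize}
Put $\mathbf c_n=(c_{n1},\dots,c_{nk})'$, $v_i=\int_0^{c_i}\mathrm dA_i/y_i$ and $\bS=\operatorname{diag}(v_1/\lambda_1^2,\dots,v_k/\lambda_k^2)$. Then $\bS$ is positive definite and
\[
\sqrt n\,\bT(\widehat\bmed-\mathbf c_n)\dto\mathcal N(\mathbf 0,\bT\bS\bT),\qquad
(\bT\widehat\bS\bT)^+\pto(\bT\bS\bT)^+ .
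\]
If $\bT\mathbf c_n=\mathbf 0$ for all $n$, then $W_n(\bT)\dto\chi^2_r$.
\end{prop}

We return to the independent samples of Section~\ref{sec:setup} and impose the first two assumptions of \citet{ddp2020}.

\begin{assump}\label{ass:group}
For every $i$ we have $f_i(m_i)>0$ and $G_i(m_i)>0$.
\end{assump}

\begin{assump}\label{ass:size}
For every $i$ we have $\liminf_{n\to\infty}n_i/n>0$.
\end{assump}

\noindent
As in the original proof, the value $f_i(m_i)$ is understood as the derivative $-S_i'(m_i)$. Neither $f_i$ nor $G_i$ has to be continuous at $m_i$. The choice $A_{ni}=-\log S_i$ in Proposition~\ref{prop:main} recovers Theorem~1 of \citet{ddp2020}, whose one-sample ingredient is due to \citet{sander1975}.

\begin{theorem}\label{thm:wald}
Let Assumptions~\ref{ass:group} and~\ref{ass:size} hold. Then $W_n(\bT)\dto\chi_r^2$ under $\mathcal H_0(\bT)$, and $W_n(\bT)\pto\infty$ under $\mathcal H_1(\bT)$.
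\end{theorem}

\section{The permutation test}\label{sec:perm}

Reassign the $n$ observed pairs to groups of sizes $n_1,\dots,n_k$, uniformly at random and independently of the data. A superscript $\pi$ marks quantities computed from the new groups, such as $N_i^\pi$, $Y_i^\pi$ and $W_n^\pi(\bT)$. The pooled processes
\[
N=\sum_{i=1}^kN_i,\qquad Y=\sum_{i=1}^kY_i,\qquad \widehat A(t)=\int_0^t\frac{\mathrm dN}{Y}
\]
are not affected by the reassignment. If $n_i/n\to\kappa_i$ for all $i$, the corresponding population quantities are
\begin{equation}\label{eq:pooled}
g=\sum_{i=1}^k\kappa_iG_if_i,\qquad y(t)=\sum_{i=1}^k\kappa_iG_i(t-)S_i(t),\qquad A(t)=\int_0^t\frac{g(s)}{y(s)}\dd s ,
\end{equation}
with $0/0=0$. The pooled survival function is $S=\exp(-A)$, and $m=S^{-1}(1/2)$ is the pooled median. The last assumption of \citet{ddp2020} concerns this point.

\begin{assump}\label{ass:pooled}
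The pooled median $m$ is finite, and
\begin{itemize}
\item[\textnormal{(a)}] $f_i(m)>0$ for at least one $i$;
\item[\textnormal{(b)}] $G_i(m)>0$ for every $i$;
\item[\textnormal{(c)}] all $f_i$ and $G_i$ are continuous near $m$.
\end{itemize}
\end{assump}

\noindent
Note that $m$ depends on $(\kappa_1,\dots,\kappa_k)$. If the sample proportions do not converge, the assumption refers to each of their accumulation points, as it does in the subsequence argument of the original proof.

Below, $P_{\mathcal H_0(\bT)}$ refers to any model that satisfies $\mathcal H_0(\bT)$ and Assumption~\ref{ass:group}, for instance the true one if the hypothesis holds. The following is Theorem~2 of \citet{ddp2020}, with almost sure convergence in place of convergence in probability.

\begin{theorem}\label{thm:perm}
Let Assumptions~\ref{ass:group}--\ref{ass:pooled} hold. Whether the data follow $\mathcal H_0(\bT)$ or $\mathcal H_1(\bT)$, the conditional distribution of $W_n^\pi(\bT)$ given $\mathbf X$ almost surely converges weakly to $\chi_r^2$, and
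\[
\sup_{x\in\R}\Bigl|P\bigl(W_n^\pi(\bT)\le x\mid\mathbf X\bigr)-P_{\mathcal H_0(\bT)}\bigl(W_n(\bT)\le x\bigr)\Bigr|\longrightarrow0\qquad\text{almost surely.}
\]
\end{theorem}

For $\alpha\in(0,1)$, let $w^\pi_\alpha$ be the conditional $(1-\alpha)$-quantile of $W_n^\pi(\bT)$. The $\chi^2_r$ distribution function is continuous and strictly increasing on $[0,\infty)$, so $w_\alpha^\pi$ converges almost surely to its $(1-\alpha)$-quantile. Theorem~\ref{thm:wald} and Slutsky's lemma now give the validity of the test.

\begin{cor}
Under Assumptions~\ref{ass:group}--\ref{ass:pooled}, the rejection probability $P(W_n(\bT)>w_\alpha^\pi)$ tends to $\alpha$ under $\mathcal H_0(\bT)$ and to $1$ under $\mathcal H_1(\bT)$.
\end{cor}

\section{Summary and discussion}\label{sec:discuss}

We have reproved the validity of the permutation test for median survival times, for all contrast matrices, both variance estimators and group-specific censoring. The original proof treats the medians and the variance estimators first for the observed and then for the permuted sample, with four applications of a functional delta-method. Here all four limits are read off the single expansion~\eqref{eq:quantile} below. The permutation empirical process is replaced by the one-line identity~\eqref{eq:key}. Uniform Hadamard differentiability and the oscillation bound are replaced by the second-moment inequality~\eqref{eq:moment} and a count of events in short intervals. No limit distribution or rate of convergence is needed for the pooled estimator, since the permuted medians are centred at a common point that $\bT$ removes.

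The proof also shows that Assumption~\ref{ass:pooled} can be relaxed. It uses only that the $f_i$ and $G_i$ are continuous at the point $m$ and that $G_i(m)f_i(m)>0$ for one $i$. Thus follow-up may end before the pooled median in some of the groups.

\appendix

\section{Proof of Proposition~\ref{prop:main}}

We use two textbook results on martingales and an elementary fact on monotone functions.

\begin{itemize}
\item[(F1)] Let $U$ be a bounded counting process with compensator $\Lambda$, and let $K$ be bounded and predictable. Then $0\le\Delta\Lambda\le1$, the process $M=\int_0^\cdot K\dd(U-\Lambda)$ is a martingale, and $E(M(t)-M(s))^2=E\int_s^tK^2(1-\Delta\Lambda)\dd\Lambda$ for $s\le t$ \citep[Sections~2.2--2.3]{gill1980}.

\item[(F2)] Let $M_n$ be right-continuous martingales on $[0,\infty)$ with $M_n(0)=0$, with paths of finite variation, and with jumps bounded by constants that tend to $0$. If $\sum_{s\le t}(\Delta M_n(s))^2\pto q(t)$ for all $t$, where $q$ is deterministic and continuous, then $M_n(t)\dto\mathcal N(0,q(t))$ for all $t$ \citep[Chapter~7, Theorem~1.4(a)]{ek1986}.

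\item[(F3)] Let $h_n\ge0$ and $F_n$ be nondecreasing on $[0,\tau]$, with $F_n$ right-continuous. If they converge pointwise to finite functions $h$ and $F$, and $F$ is continuous, then $\int_0^th_n\dd F_n\to\int_0^th\dd F$ uniformly in $t\le\tau$. The same holds in probability for random $h_n,F_n$ with deterministic limits.
\end{itemize}
To see (F3), take a finite partition on whose intervals $F$ increases by at most $\eta$. Each integral lies between the lower sum up to the grid point before $t$ and the upper sum up to the next one. These finitely many sums converge, and the two limits enclose $\int_0^th\dd F$ and differ by at most $2\eta h(\tau)$. The case $h_n=1$ is P\'olya's theorem: on a compact interval, pointwise convergence of monotone functions to a continuous limit is uniform.

\medskip\noindent
\textbf{Step 1: The martingales.}
Fix $0<\varepsilon<\min_iy_i(\tau_i)$. By (ii), the event $B_n=\{Y_i(\tau_i)\ge\varepsilon n\text{ for all }i\}$ has probability tending to one. Each $Y_i$ is adapted and left-continuous, hence predictable. By (i) and (F1),
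\[
M_{ni}(t)=\sqrt n\int_0^t\frac{\mathrm dN_i-Y_i\dd A_{ni}}{Y_i\vee\varepsilon n},\qquad t\le\tau_i,
\]
is a martingale with
\begin{equation}\label{eq:moment}
|\Delta M_{ni}|\le\frac1{\varepsilon\sqrt n},\qquad
E\bigl(M_{ni}(t)-M_{ni}(s)\bigr)^2\le\frac{|A_{ni}(t)-A_{ni}(s)|}{\varepsilon}.
\end{equation}
On $B_n$ we have $M_{ni}=\sqrt n(\widehat A_i-A_{ni})$. Thus $\widehat A_i(t)\pto A_i(t)$ for every $t\le\tau_i$, and (F3) gives
\begin{equation}\label{eq:Q}
Q_{ni}(t):=n\int_0^t\frac{\mathrm dN_i}{Y_i^2}=\int_0^t\frac n{Y_i}\dd\widehat A_i\pto q_i(t):=\int_0^t\frac{\mathrm dA_i}{y_i}\qquad\text{uniformly in }t\le\tau_i .
\end{equation}
The function $q_i$ is continuous. P\'olya's theorem and (iii) with $x=0$ show that $A_i(c_i)=\log2$. As $y_i\le1$, we get $v_i=q_i(c_i)\ge\log 2$, so $\bS$ is positive definite.

\medskip\noindent
\textbf{Step 2: Contrasts.}
Let $n$ be so large that $c_{ni}\in(0,\tau_i)$, and put $Z_{ni}=M_{ni}(c_{ni})$. By \eqref{eq:moment}, $Z_{ni}=O_P(1)$. For $\mathbf a\in\R^k$ with $\sum_ia_i=0$, consider the martingale $M_n(t)=\sum_i(a_i/\lambda_i)M_{ni}(t\wedge c_{ni})$, $t\ge0$. On $B_n$,
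\[
\Delta M_n(t)=\sqrt n\sum_{i=1}^k\frac{a_i}{\lambda_i}1\{t\le c_{ni}\}\bigl(\Delta\widehat A_i(t)-\Delta A_{ni}(t)\bigr).
\]
The terms with $\Delta A_{ni}$ drop out by (iv). Either they are all zero, or $A_{ni}$, $c_{ni}$ and hence $\lambda_i$ do not depend on $i$ and the terms cancel. Moreover, at any time at most one $N_i$ jumps, and it jumps by one. On $B_n$, therefore,
\[
\sum_{s\le t}\bigl(\Delta M_n(s)\bigr)^2=\sum_{i=1}^k\frac{a_i^2}{\lambda_i^2}\,Q_{ni}(t\wedge c_{ni}).
\]
By \eqref{eq:Q}, this converges in probability to $\sum_i(a_i/\lambda_i)^2q_i(t\wedge c_i)$. The jump bound in \eqref{eq:moment} and (F2) at $t=\max_i\tau_i$ yield
\begin{equation}\label{eq:clt}
\sum_{i=1}^k\frac{a_i}{\lambda_i}Z_{ni}\dto\mathcal N(0,\mathbf a'\bS\mathbf a).
\end{equation}

\medskip\noindent
\textbf{Step 3: Quantiles.}
Fix $i$. We claim that for random variables $w_n\pto w\in\R$ and the levels $p_n=(1+w_n/\sqrt n)/2$,
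\begin{equation}\label{eq:quantile}
\sqrt n\,\bigl(\widehat S_i^{-1}(p_n)-c_{ni}\bigr)=-\frac{Z_{ni}+w}{\lambda_i}+o_P(1).
\end{equation}
Write $L=-\log\widehat S_i$ and $t_n(x)=c_{ni}+x/\sqrt n$. On $B_n$, the function $\widehat A_i$ has at most $n$ jumps in $[0,\tau_i]$, each of size at most $1/(\varepsilon n)$. Since $0\le-\log(1-u)-u\le u^2$ for $0\le u\le1/2$, we have $0\le L-\widehat A_i\le1/(\varepsilon^2n)$ there for large $n$. For fixed $x$ it follows that, on $B_n$,
\begin{align*}
R_n(x)&:=\sqrt n\,\bigl(L(t_n(x))-\log2\bigr)-Z_{ni}\\
&\phantom{:}=\sqrt n\,\bigl(A_{ni}(t_n(x))-\log2\bigr)+\bigl(M_{ni}(t_n(x))-M_{ni}(c_{ni})\bigr)+O(n^{-1/2}).
\end{align*}
The first term tends to $\lambda_ix$ by (iii). The second has second moment $O(n^{-1/2})$ by \eqref{eq:moment} and (iii). So $R_n(x)\pto\lambda_ix$. Because $R_n$ is nondecreasing, this convergence is uniform on bounded intervals, and we may insert random arguments of order $O_P(1)$.

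Take $x_n=-(Z_{ni}+w)/\lambda_i$ and $\eta>0$. Since $\sqrt n\log(2p_n)\pto w$,
\[
\sqrt n\,\bigl(L(t_n(x_n\pm\eta))+\log p_n\bigr)=R_n(x_n\pm\eta)+Z_{ni}+w+o_P(1)\pto\pm\lambda_i\eta .
\]
With probability tending to one, then, $\widehat S_i(t_n(x_n+\eta))<p_n<\widehat S_i(t_n(x_n-\eta))$. In this case $\widehat S_i^{-1}(p_n)$ exists and lies between $t_n(x_n-\eta)$ and $t_n(x_n+\eta)$. As $\eta$ is arbitrary, \eqref{eq:quantile} follows.

\medskip\noindent
\textbf{Step 4: The statistic.}
With $w_n=0$, \eqref{eq:quantile} reads $\sqrt n(\widehat m_i-c_{ni})=-Z_{ni}/\lambda_i+o_P(1)$. The entries of any vector $\mathbf a=\bT\mathbf b$, $\mathbf b\in\R^k$, sum to zero. So \eqref{eq:clt} and the Cram\'er--Wold device give $\sqrt n\,\bT(\widehat\bmed-\mathbf c_n)\dto\mathcal N(\mathbf 0,\bT\bS\bT)$.

We also obtain $\widehat m_i\pto c_i$, and hence $n\widehat V_i/n_i=Q_{ni}(\widehat m_i)\pto v_i$ by \eqref{eq:Q}. With probability tending to one, $u_i$ and $l_i$ are thus the levels $p_n$ that belong to $w_n=\pm zQ_{ni}(\widehat m_i)^{1/2}$, with limits $w=\pm z\sqrt{v_i}$. Insert \eqref{eq:quantile} into either formula of \eqref{eq:sigma}. The term $Z_{ni}$ cancels and leaves $(n/n_i)^{1/2}\widehat\sigma_i\pto\sqrt{v_i}/\lambda_i$. That is, $\widehat\bS\pto\bS$.

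For positive definite $\mathbf D$, the matrix $\bT\mathbf D\bT$ is positive definite on the range of $\bT$ and zero on its orthogonal complement. With the identity matrix $\bI$, it follows that
\[
(\bT\mathbf D\bT)^+=(\bT\mathbf D\bT+\bI-\bT)^{-1}-(\bI-\bT).
\]
This is continuous in $\mathbf D$, which proves $(\bT\widehat\bS\bT)^+\pto(\bT\bS\bT)^+$. If $\bT\mathbf c_n=\mathbf 0$, Slutsky's lemma gives $W_n(\bT)\dto\boldsymbol\xi'\mathbf B'(\mathbf B\mathbf B')^+\mathbf B\boldsymbol\xi$ with $\mathbf B=\bT\bS^{1/2}$ and $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\bI)$. The matrix $\mathbf B'(\mathbf B\mathbf B')^+\mathbf B$ is an orthogonal projection of rank $r$, so the limit has the law $\chi_r^2$. \qed

\section{Proof of Theorem~\ref{thm:wald}}

By Assumption~\ref{ass:size}, every subsequence has a further one along which $n_i/n\to\kappa_i>0$ for all $i$. The asserted limits do not depend on the $\kappa_i$, so we may assume this convergence.

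We have $S_i(m_i)=1/2$ and $m_i>0$. By Assumption~\ref{ass:group} and right-continuity, there is $\tau_i>m_i$ with $S_i(\tau_i)G_i(\tau_i)>0$. We apply Proposition~\ref{prop:main} with $A_{ni}=-\log S_i$ and $c_{ni}=m_i$. Condition (i) is the classical martingale property of independently censored observations in their natural filtration \citep[Theorem~3.1.1]{gill1980}. Condition (ii) is the law of large numbers, with $y_i(t)=\kappa_iG_i(t-)S_i(t)$. Condition (iii) holds because $-\log S_i$ has derivative $\lambda_i=2f_i(m_i)$ at $m_i$, and (iv) holds because $S_i$ is continuous.

Since $\mathbf c_n=\bmed$, the claim under $\mathcal H_0(\bT)$ follows. Under $\mathcal H_1(\bT)$ we get $W_n(\bT)/n\pto(\bT\bmed)'(\bT\bS\bT)^+\bT\bmed$. This limit is positive, as $\bT\bmed$ is a nonzero vector in the range of $\bT$. \qed

\section{Proof of Theorem~\ref{thm:perm}}

The following lemma, proved in Appendix~\ref{sec:lemma}, collects what is needed of the pooled data.

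\begin{lemma}\label{lem:pooled}
Under Assumptions~\ref{ass:size} and~\ref{ass:pooled}, almost every realization of the data has the following property. Along every subsequence on which $n_i/n\to\kappa_i$ for all $i$, there are numbers $\tau>m>0$, $\lambda>0$ and $c_n\to m$ such that
\begin{itemize}
\item[\textnormal{(a)}] $y(\tau)>0$, $A$ is continuous on $[0,\tau]$, and $Y/n\to y$ and $\widehat A\to A$ uniformly on $[0,\tau]$;
\item[\textnormal{(b)}] $\sqrt n\,\bigl(\widehat A(c_n+x/\sqrt n)-\log2\bigr)\to\lambda x$ for all $x\in\R$.
\end{itemize}
\end{lemma}

Fix such a realization, with positive and distinct uncensored times, and such a subsequence. Only the group labels are now random. We apply Proposition~\ref{prop:main} to the permuted sample with
\[
\tau_i=\tau,\qquad A_{ni}=\widehat A,\qquad c_{ni}=c_n\qquad\text{for all }i .
\]
Then (iv) is obvious and (iii) is Lemma~\ref{lem:pooled}(b). The variable $Y_i^\pi(t)$ is hypergeometric with mean $n_iY(t)/n$ and variance at most $n$. So Chebyshev's inequality and Lemma~\ref{lem:pooled}(a) give (ii) with $y_i=\kappa_iy$.

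For (i), let $\mathcal F_t$ be generated by the new labels of the observations with times at most $t$. The labels of those with times less than $t$ generate $\mathcal F_{t-}$ and determine $Y_1^\pi(t),\dots,Y_k^\pi(t)$. Given $\mathcal F_{t-}$, the unused labels are arranged uniformly over the remaining $Y(t)$ observations. Each of these therefore receives the label $i$ with probability $Y_i^\pi(t)/Y(t)$. At every uncensored time $t$ we obtain
\begin{equation}\label{eq:key}
E\bigl(\Delta N_i^\pi(t)\mid\mathcal F_{t-}\bigr)=\frac{Y_i^\pi(t)}{Y(t)}=Y_i^\pi(t)\,\Delta\widehat A(t).
\end{equation}
The process $N_i^\pi-\int_0^\cdot Y_i^\pi\dd\widehat A$ changes only at these finitely many fixed times, so it is a martingale.

As $\bT\mathbf c_n=c_n\bT\mathbf 1=\mathbf 0$, Proposition~\ref{prop:main} shows that $W_n^\pi(\bT)\dto\chi^2_r$ along the subsequence. Every subsequence contains one with converging proportions, so this holds along the full sequence. By Theorem~\ref{thm:wald} and the continuity of the $\chi_r^2$ distribution function, both distribution functions in Theorem~\ref{thm:perm} converge uniformly to it. \qed

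\subsection{Proof of Lemma~\ref{lem:pooled}}\label{sec:lemma}

We first choose the null set. Call the intervals $I=((j-1)n^{-2/3},jn^{-2/3}]$, $j=1,\dots,n$, \emph{bins}; they cover $(0,n^{1/3}]$. The number $N(I)$ of uncensored times in $I$ is a sum of independent indicators with mean $\mu_n(I)=\sum_in_i\int_IG_if_i$. Bernstein's inequality \citep[Lemma~2.2.9]{vw1996} states that
\[
P\bigl(|N(I)-\mu_n(I)|>s\bigr)\le2\exp\Bigl(-\frac{s^2}{2\mu_n(I)+2s/3}\Bigr),\qquad s>0 .
\]
For $s=n^{-1/9}(\mu_n(I)+n^{1/3})$, the bound is at most $2\exp(-n^{1/9}/3)$, which is summable over all bins and all $n$. By the Borel--Cantelli lemma, almost surely for all large $n$,
\begin{equation}\label{eq:bins}
|N(I)-\mu_n(I)|\le n^{-1/9}\bigl(\mu_n(I)+n^{1/3}\bigr)\qquad\text{for all bins }I .
\end{equation}
By the Glivenko--Cantelli theorem, $N_i/n_i$ and $Y_i/n_i$ almost surely converge uniformly to their expectations. Fix a realization with these two properties and with positive, distinct uncensored times. Then fix a subsequence with $n_i/n\to\kappa_i>0$.

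\medskip\noindent
(a) Uniformly in $t$ we have $N(t)/n\to\int_0^tg$ and $Y(t)/n\to y(t)$. By Assumption~\ref{ass:pooled}, $g$ and $y$ are continuous at $m$ and $g(m)>0$. Hence, for $\tau>m$ close to $m$,
\[
y(\tau)\ge\sum_{i=1}^k\kappa_iP(X_{i1}\ge\tau,\ \delta_{i1}=1)=\int_\tau^\infty g>0 .
\]
By \eqref{eq:pooled}, $A$ is continuous on $[0,\tau]$ and strictly increasing near $m$. In particular $A(m)=\log2$ and $m>0$. Finally, (F3) with $h_n=n/Y$ and $F_n=N/n$ gives $\widehat A\to A$ uniformly on $[0,\tau]$.

\medskip\noindent
(b) Let $c_n=\tau\wedge\inf\{t:\widehat A(t)\ge\log2\}$. By the above, $c_n\to m$, and for large $n$
\begin{equation}\label{eq:overshoot}
0\le\widehat A(c_n)-\log2\le\Delta\widehat A(c_n)\le1/Y(\tau)=O(1/n).
\end{equation}
This settles $x=0$. For $x\neq0$, let $J_n$ be the left-open, right-closed interval with endpoints $c_n$ and $c_n+x/\sqrt n$. The bins that meet $J_n$ lie in a neighborhood of $m$ whose length tends to zero. Uniformly over these bins, continuity of $G_if_i$ at $m$ gives $\mu_n(I)=n^{1/3}(g(m)+o(1))$, and by \eqref{eq:bins} the same holds for $N(I)$. The number of bins that meet $J_n$ and the number contained in $J_n$ are both $|x|n^{1/6}+O(1)$. Thus $N(J_n)/\sqrt n\to|x|g(m)$. Since $Y/n\to y(m)$ uniformly on $J_n$,
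\[
\sqrt n\,\bigl(\widehat A(c_n+x/\sqrt n)-\widehat A(c_n)\bigr)=\operatorname{sign}(x)\,\sqrt n\int_{J_n}\frac{\mathrm dN}{Y}\longrightarrow\frac{g(m)}{y(m)}\,x .
\]
Together with \eqref{eq:overshoot}, this proves (b) with $\lambda=g(m)/y(m)$. \qed

\begin{thebibliography}{99}

\bibitem[Aalen(1978)]{aalen1978}
Aalen, O.~O. (1978). Nonparametric inference for a family of counting processes. \emph{Ann. Statist.} 6, 701--726.

\bibitem[Akritas(1986)]{akritas1986}
Akritas, M.~G. (1986). Bootstrapping the Kaplan--Meier estimator. \emph{J. Amer. Statist. Assoc.} 81, 1032--1038.

\bibitem[Brookmeyer and Crowley(1982)]{bc1982}
Brookmeyer, R. and J. Crowley (1982). A $k$-sample median test for censored data. \emph{J. Amer. Statist. Assoc.} 77, 433--440.

\bibitem[Chakraborti(1988)]{chak1988}
Chakraborti, S. (1988). Large sample tests for equality of medians under unequal right-censoring. \emph{Comm. Statist. Theory Methods} 17, 4075--4084.

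\bibitem[Cheng(1984)]{cheng1984}
Cheng, K.~F. (1984). On almost sure representations for quantiles of the product limit estimator with applications. \emph{Sankhy\=a Ser. A} 46, 426--443.

\bibitem[Chung and Romano(2013)]{cr2013}
Chung, E. and J.~P. Romano (2013). Exact and asymptotically robust permutation tests. \emph{Ann. Statist.} 41, 484--507.

\bibitem[Ditzhaus et~al.(2020a)]{ddp2020}
Ditzhaus, M., D. Dobler, and M. Pauly (2020a). Inferring median survival differences in general factorial designs via permutation tests. arXiv:2006.14316.

\bibitem[Ditzhaus et~al.(2021)]{dfp2021}
Ditzhaus, M., R. Fried, and M. Pauly (2021). QANOVA: quantile-based permutation methods for general factorial designs. \emph{TEST} 30, 960--979.

\bibitem[Ditzhaus et~al.(2020b)]{djp2020}
Ditzhaus, M., A. Janssen, and M. Pauly (2020b). Permutation inference in factorial survival designs with the CASANOVA. arXiv:2004.10818.

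\bibitem[Dobler and Pauly(2018)]{dp2018}
Dobler, D. and M. Pauly (2018). Bootstrap- and permutation-based inference for the Mann--Whitney effect for right-censored and tied data. \emph{TEST} 27, 639--658.

\bibitem[Doss and Gill(1992)]{dg1992}
Doss, H. and R.~D. Gill (1992). An elementary approach to weak convergence for quantile processes, with applications to censored survival data. \emph{J. Amer. Statist. Assoc.} 87, 869--877.

\bibitem[Ethier and Kurtz(1986)]{ek1986}
Ethier, S.~N. and T.~G. Kurtz (1986). \emph{Markov Processes: Characterization and Convergence}. New York: Wiley.

\bibitem[F\"oldes and Rejt\H{o}(1981)]{fr1981}
F\"oldes, A. and L. Rejt\H{o} (1981). Strong uniform consistency for nonparametric survival curve estimators from randomly censored data. \emph{Ann. Statist.} 9, 122--129.

\bibitem[Ghosh(1971)]{ghosh1971}
Ghosh, J.~K. (1971). A new proof of the Bahadur representation of quantiles and an application. \emph{Ann. Math. Statist.} 42, 1957--1961.

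\bibitem[Gill(1980)]{gill1980}
Gill, R.~D. (1980). \emph{Censoring and Stochastic Integrals}. Mathematical Centre Tracts 124. Amsterdam: Mathematisch Centrum.

\bibitem[Li and Small(2021)]{ls2021}
Li, X. and D.~S. Small (2021). Randomization-based test for censored outcomes: a new look at the logrank test. arXiv:2107.02849.

\bibitem[McKean and Schrader(1984)]{ms1984}
McKean, J.~W. and R.~M. Schrader (1984). A comparison of methods for studentizing the sample median. \emph{Comm. Statist. Simulation Comput.} 13, 751--773.

\bibitem[Munko and Dobler(2024)]{md2024}
Munko, M. and D. Dobler (2024). Conditional delta-method for resampling empirical processes in multiple sample problems. Preprint.

\bibitem[Neuhaus(1993)]{neuhaus1993}
Neuhaus, G. (1993). Conditional rank tests for the two-sample problem under random censorship. \emph{Ann. Statist.} 21, 1760--1779.

\bibitem[Sander(1975)]{sander1975}
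Sander, J.~M. (1975). The weak convergence of quantiles of the product-limit estimator. Technical report, Stanford University.

\bibitem[van~der Vaart and Wellner(1996)]{vw1996}
van der Vaart, A.~W. and J.~A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. New York: Springer.

\end{thebibliography}

\end{document}
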